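# The cost of not tailoring antivirals: sharp peak bounds for the target-cell-limited model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the target-cell-limited model of acute infection, an antiviral course fitted to a known patient can keep the viral peak low while preserving nearly as many target cells as any finite course can. This work determines what is lost when one course must serve all patients whose reproduction numbers fill an interval $[R_-,R_+]\subset(1,\infty)$. The drug is assumed able to suppress every patient, and the inoculum is small but not below $e^{-\log^2T}$, where $T$ is the duration of the course. As $T\to\infty$, the smallest worst-case peak of the infection burden $(I+\delta V/p)/U_0$ is
$$\frac{1+o(1)}2\left(\frac{\log(R_+/R_-)}{\log T}\right)^2,$$
whereas tailored courses reach order $1/T$. The lower bound covers every measurable schedule. It is attained by an explicit power-law taper, which also leaves every patient within $O(1/\log T)$ of the best final number of cells. With impulsive doses and uncertain pharmacokinetics, a logarithmic taper attains the same order. Finally, when a single parameter is uncertain, $(\frac12+o(1))\log_2T$ bits of information about the patient are necessary and sufficient to recover order $1/T$.

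**Keywords:** In-host acute infection model, Viral rebound, Dose tapering, Minimax open-loop control.

## 1. Introduction

Target-cell-limited models describe an acute infection through uninfected cells, infected cells and free virus [1, 2]. They have a continuum of healthy equilibria, and only those with at most a critical number $U^*$ of uninfected cells are stable. Perez, Abuin, Actis, Ferramosca, Hernandez-Vargas and González [3] drew the consequence for therapy: a finite course cannot preserve more than $U^*$ cells, and a course that ends above this level is followed by a rebound. They proposed a "Goldilocks" dose that steers the patient to $U^*$. They also argued that variable doses can make the viral peak arbitrarily small without sacrificing the final number of cells. Later work developed conditions to avoid rebounds [4], multi-objective schedules [5] and the epidemic analogue [6]. These schedules are computed from the parameters of the individual patient, which are difficult to identify early in an infection.

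For the SIR model with known parameters, the minimal peak is known under a constraint on duration [7] or on budget [8]. Morris, Rossine, Plotkin and Levin [7] showed that the optimal intervention is very sensitive to timing errors, and recommended early and sustained action. Robust designs based on repeated measurements are given in [9, 10]. For the untreated in-host model, [11] bounds the viral peak from one uncertain measurement. To our knowledge, the best peak that a schedule without feedback can guarantee over a population has not been determined, even in order of magnitude.

This work answers that question for long courses, small inocula and a drug strong enough to suppress every patient. Both objectives of [3] can be met without tailoring, but a peak burden $h$ then requires a duration
$$T=\exp\left((1+o(1))\frac{\log(R_+/R_-)}{\sqrt{2h}}\right)$$
instead of one of order $1/h$. The lower bound allows arbitrary pulses, interruptions and oscillations of the drug effect. Three classical ideas enter the proofs: the delayed loss of stability in slow-fast epidemic models [12], the $\operatorname{sech}^2$ wave of Kermack and McKendrick [13], and the sweeping principle for comparison with a supersolution [14]. The Lyapunov function in Section 5 is the one used in [3], with a moving center.

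The article is organized as follows. Section 2 reviews the model and defines regimens and populations. Section 3 proves the lower bounds. Section 4 includes pharmacokinetics (PK) and pharmacodynamics (PD), and shows that a simple taper has the optimal order. Section 5 constructs an asymptotically optimal regimen and quantifies partial tailoring. Conclusions and limitations are given in Section 6, and three technical lemmas are proved in the appendices.

### 1.1. Notation

Throughout, $L:=\log T$, $J:=[R_-,R_+]$ and $\Delta:=\log(R_+/R_-)$, where $1<R_-<R_+$. The Lebesgue measure of a set $E$ is $|E|$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend on the fixed bounds for the parameters, but not on $T$, on the peak level $h$, on the regimen or on the inoculum. The symbols $O$ and $o$ refer to $T\to\infty$ unless their argument indicates otherwise, and have the same uniformity. We write $f\asymp g$ if $\kappa g\le f\le Cg$.

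## 2. Review of the UIV target-cell-limited model

With uninfected cells $U$, infected cells $I$, viral load $V$ and drug efficacy $\eta(t)$, the model of [3] is
$$\dot U=-\beta bUV,\qquad \dot I=\beta bUV-\delta I,\qquad \dot V=pI-cV,\qquad b:=1-\eta. \tag{2.1}$$
The **critical value** is $U^*=c\delta/(\beta p)$ and the **reproduction number** is $R_0=U_0/U^*$. Set
$$X=\frac U{U^*},\qquad Z=\frac I{U^*},\qquad W=\frac{\delta V}{pU^*},\qquad Y=Z+W.$$
Then $X(0)=R_0$ and
$$\dot X=-aW,\qquad \dot Z=aW-\delta Z,\qquad \dot W=\delta Z-cW,\qquad a:=cbX. \tag{2.2}$$
In particular,
$$\dot Y=c(bX-1)W,\qquad \dot X+\dot Y=-cW. \tag{2.3}$$

We always assume that the initial data are bounded, that $W(0)>0$ and $Z(0)\le CW(0)$, and that $\kappa\le b\le1$. By (2.3), $Y\le C$ and $\int_0^\infty W\le C$. Hence $X\ge\kappa$ and $a\asymp1$. Lemma A.1 in Appendix 1 then gives $W\asymp Y$, so
$$-\dot X\asymp Y,\qquad \int_0^\infty Y\,dt\le C,\qquad Y(t)\to0. \tag{2.4}$$

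Fix $\eta_{\max}<1$ and $\eta_0\ge0$ such that $(1-\eta_{\max})R_+<1<(1-\eta_0)R_-$. Thus the full effect suppresses every patient, and the residual effect $\eta_0$ suppresses none.

**Definition 2.1 (Regimen).** A regimen of duration $T$ is a measurable function $\eta:[0,\infty)\to[0,\eta_{\max}]$ with $\eta(t)\le\eta_0$ for $t\ge T$.

The allowance $\eta_0$ covers the drug that remains after the last dose. It may be zero.

**Definition 2.2 (Burden).** The infection burden and its peak are
$$\mathcal B(t):=\frac{I(t)+\delta V(t)/p}{U_0}=\frac{Y(t)}{R_0},\qquad \hat{\mathcal B}:=\sup_{t\ge0}\mathcal B(t).$$

Since $W\asymp Y$, the peak of the scaled viral load has the same order as $\hat{\mathcal B}$. When $p=\delta$, system (2.1) is the SEIR model and $\mathcal B$ is the number of exposed and infectious individuals divided by the initial number of susceptibles.

**Definition 2.3 (One-parameter family).** A one-parameter family consists of patients with $I_0=0$ who differ in only one of $\beta$, $p$, $U_0$, in such a way that $x=R_0$ runs through $J$. In scaled variables,
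$$(X,Z,W)(0)=(x,\,0,\,\nu x^j),$$
where $j=1$ if $\beta$ varies and $j=0$ otherwise. We assume $0<\nu\le1$.

The solutions of such a family are written $X(t;x)$, $Y(t;x)$, and so on. For a given regimen, let
$$E_h:=\{x\in J:\hat{\mathcal B}(x)\le h\}.$$

## 3. Characterization of low-peak regimens

In this section one regimen is applied to a whole one-parameter family. The lower bounds therefore hold for any population that contains such a family.

### 3.1. Fraction of patients with a low peak

A patient who keeps too many cells until the end of the course has a large rebound.

**Property 3.1.** *There are $h_0,\kappa>0$ such that, for every regimen of duration $T$ and every $h\le h_0$, each $x\in E_h$ satisfies $x-X(T;x)\ge\kappa$.*

*Proof.* Let $X_1=1/(1-\eta_0)<R_-$. For $t\ge T$, (2.2) and (2.3) give $\dot Y\ge-\dot X(1-X_1/X)$. Since $Y\to0$, it follows that $X(\infty)\le X_1$. If $X(T)>X_1$, integrate until $X$ reaches $X_1$, possibly at infinite time. This gives
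$$R_+h\ge X(T)-X_1-X_1\log(X(T)/X_1).$$
Thus $X(T)\le X_1+C\sqrt h$ in all cases. ∎

Lemma A.3 in Appendix 2 limits the rate at which patients can start losing cells without exceeding the level $h$. It states that, for $0<h\le1$ and $t\ge0$,
$$\big|\{x\in E_h:\ x-X(t;x)>C_1\sqrt h\}\big|\le C\sqrt h\,\log(1+t\sqrt h). \tag{3.1}$$

**Theorem 3.2 (Fraction of protected patients).** *For a one-parameter family, every regimen of duration $T\ge2$ and every $h>0$,*
$$|E_h|\le C\sqrt h\,\log T.$$
*In particular, at least half of the patients, in the sense of Lebesgue measure on $J$, have $\hat{\mathcal B}\ge\kappa/\log^2T$.*

*Proof.* If $h$ is below a small constant, Property 3.1 shows that the set in (3.1) at $t=T$ is all of $E_h$. For larger $h$ the bound follows from $|E_h|\le|J|$. ∎

### 3.2. The exact constant

**Theorem 3.3 (Sharp lower bound).** *For a one-parameter family, uniformly over $\nu\in(0,1]$ and over all regimens of duration $T$,*
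$$\sup_{x\in J}\hat{\mathcal B}(x)\ge(1-o(1))\frac{\Delta^2}{2\log^2T}.$$

*Proof.* Fix $q\in(0,1)$, on which constants may now depend, and put
$$v_0=\frac{q\Delta}L,\qquad v_1=\sqrt q\,v_0,\qquad v=qv_0,\qquad h=\frac{qv^2}2=\frac{q^5\Delta^2}{2L^2}.$$
We assume $E_h=J$ and derive a contradiction for large $T$. Letting $q\to1$ then proves the theorem.

The proof has four parts. The first two find a time at which the linearized infection grows too fast. The last two show that the loss of target cells cannot compensate for this growth in all nearby patients. Let $t_2=L^{3/2}$, and fix $d>0$ such that $\log(R_+-2d)-\log(R_-+d)>q\Delta$.

***Linearized patients.*** For $y\in J$, let $(Z_y,W_y)$ solve the linear system (A.1) with coefficient $a_y=cby$ and initial value $(0,\nu R_-^j)$. Let $\rho_y$ and $r_y$ be as in (A.2), with $r_y(2T)=1$. On $[0,2T]$ define
$$F_y=Z_y+r_yW_y,\qquad N_y(t)=\int_0^t\frac{a_y}{\rho_y+r_y}\,d\xi.$$
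Lemma A.1 gives $F_y\asymp Z_y+W_y$ and $\dot N_y\asymp1$. For $y'=ye^{\varepsilon}\in J$ with $\varepsilon\ge0$, it also gives $|\log(N_{y'}/N_y)|\le C\varepsilon$ and
$$\log\frac{F_{y'}}{F_y}=(1+O(\varepsilon))\,\varepsilon N_y+O(\varepsilon),\qquad \log\frac{F_{y'}(t)}{F_y(t)}\ge\kappa\varepsilon t-C. \tag{3.2}$$
Consider the compact set
$$\Omega=\{(t,y)\in[0,T]\times[R_-+d,\,R_+-d]:\ F_y(t)\ge1\}.$$

First, $\Omega$ has no point with $t\le L^{10}$. Indeed, at $t=L^{10}$ the right side of (3.1) tends to zero. So some patient $x\ge R_+-d/2$ satisfies $X(L^{10};x)\ge R_+-d$. By (A.4), $F_y\le CY(\cdot\,;x)\le Ch<1$ on $[0,L^{10}]$ for every $y\le R_+-d$.

Second, $\Omega$ has a point with $y=R_-+d$. Property 3.1 and (2.4) give $\int_0^TY(t;R_-)\,dt\ge\kappa$, and the interval $[0,t_2]$ contributes only $O(L^{-1/2})$. Hence $Y(t;R_-)\ge\kappa/T$ at some $t\in[t_2,T]$. At that time (A.4) gives $F_{R_-+d}(t)\ge\kappa T^{-1}e^{\kappa L^{3/2}}\ge1$.

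***A time of fast growth.*** Let $(t_0,x_0)$ minimize
$$\Psi(t,y)=\log N_y(t)+v_0^{-1}\log y$$
over $\Omega$. Then $t_0>L^{10}$. Comparison with the point just found gives $\log x_0\le\log(R_-+d)+q\Delta+O(1/L)$, so $x_0\le R_+-2d$. Write $F=F_{x_0}$, $N=N_{x_0}$, $r=r_{x_0}$ and $N_0=N(t_0)$. Minimality in $t$ gives $F(t_0)=1$.

For $0<t<t_0$, put
$$\varepsilon=\min\{\log(1+d/R_+),\ v_1\log(N_0/N(t))\},\qquad y=x_0e^\varepsilon\le R_+-d.$$
Since $(C+v_0^{-1})v_1<1$, we have $\Psi(t,y)<\Psi(t_0,x_0)$. Therefore $F_y(t)<1$.

Define $t_1$ by $N(t_1)=N_0-L^3$, so that $t_1\ge\kappa L^{10}$. On the window $[t_1,t_0]$ use the backward variable $s=N_0-N(t)\in[0,L^3]$. There $\varepsilon=O(L^{-8})$ and $\varepsilon N=v_1s\,(1+O(L^{-7}))$. So (3.2) yields
$$F\le(1+o(1))\,e^{-v_1s}\qquad\text{on }[t_1,t_0]. \tag{3.3}$$
Before the window,
$$F\le Ce^{-\kappa L^{3/2}}\qquad\text{on }[t_2,t_1]. \tag{3.4}$$
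For $t\le L^{10}$, this follows from (3.2) and $F_{x_0+d}(t)<1$. For $L^{10}\le t\le t_1$, we have
$$N\log(N_0/N)\ge\tfrac12\min\{N,\,N_0-N\}\ge L^3/2.$$
Hence $\varepsilon t\ge\kappa L^2$, and (3.2) applies again.

***Nearby patients.*** The map $x\mapsto X(t_2;x)$ is continuous and differs from the identity by $O(L^{-1/2})$. Hence there is an interval $[x_a,x_b]\subset J$ on which it takes values in $[x_0-h,x_0]$, with
$$X(t_2;x_a)=x_0-h,\qquad X(t_2;x_b)=x_0.$$
For $x\in[x_a,x_b]$, we have $X\le x_0+CL^{-1/2}$ on $[0,t_2]$ and $X\le x_0$ afterwards. By (A.4), $Y\le e^{CL}F$ on $[0,2T]$. Together with (3.4), this gives
$$X(t_2;x)-X(t_1;x)\le T^{-2}. \tag{3.5}$$

For such a patient define
$$\Phi=Z+rW,\qquad w=1-\frac X{x_0},\qquad \chi=\frac{\rho_{x_0}+r}{Z/W+r},\qquad \psi=\log\frac{\Phi}{F\,\Phi(t_0)}.$$
Regard these as functions of $s$ on the window, and let a prime denote $d/ds$. From (A.3), (2.2) and (3.5),
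$$\psi'=\chi w,\qquad -w'=(1-w)\,\chi\,\frac\Phi{x_0},\qquad \psi(0)=0,\qquad 0\le w(L^3)\le Ch. \tag{3.6}$$
We compare with the profile
$$\bar\psi(s)=2\log\frac2{1+e^{-vs}},\qquad \bar w=\bar\psi'=\frac{2v}{1+e^{vs}}.$$
It satisfies
$$0\le\bar\psi\le\log4,\qquad 0<\bar w\le v,\qquad -\bar w'=\tfrac12v^2e^{-vs+\bar\psi}.$$

***Sweeping.*** Call $x\in[x_a,x_b]$ *good* if $w\le\bar w+L^{-3/2}$ on $[0,L^3]$. We claim that every good patient satisfies
$$w\le\bar w+w(L^3)\qquad\text{on }[0,L^3]. \tag{3.7}$$

Let $x$ be good. Since $|\dot X|\le Ch$, we have $0\le w\le C/L$ throughout the time interval $[t_2,t_0+L]$. By Lemma A.1(ii), $\chi=1+O(1/L)$ on the window.

Put $h_x=hx$, so that $W\le Y\le h_x$. Whenever $\Phi>h_x$, we have $(r-1)W=\Phi-Y\ge\Phi-h_x$, and hence $(r-1)\Phi\ge\Phi-h_x$. At such times in $[t_0,t_0+L]$, (A.3) gives
$$\dot\Phi\ge\delta(\Phi-h_x)-C_2h_x/L$$
for a constant $C_2$. If $\Phi(t_0)-h_x\ge2C_2h_x/(\delta L)$, it would follow that $\Phi(t_0+L)\ge C_2h_xe^{\delta L}/(\delta L)$. This contradicts $\Phi\le Ch_x$. As $x=x_0+o(1)$, we conclude that
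$$\Phi(t_0)\le(1+o(1))\,hx_0.$$

Next, (3.6) gives $\psi\le\bar\psi+2L^{-3/2}s+o(1)$. Using (3.3) and $v_1-v\ge\kappa/L$, we obtain
$$\Phi=\Phi(t_0)Fe^\psi\le(1+o(1))\,hx_0\,e^{-vs+\bar\psi}.$$
Since $h=qv^2/2$, (3.6) now yields $-w'\le(q+o(1))(-\bar w')\le-\bar w'$. Integration from $s$ to $L^3$ proves (3.7).

The set of good patients is closed by continuity. It is open in $[x_a,x_b]$ by (3.7), because $w(L^3)\le Ch<L^{-3/2}$. It contains $x_a$. Indeed, for that patient (A.4) gives $Y\le e^{CL-\kappa h(t-t_2)}F\le e^{-L^2}$ on the window, so $w\le Ch$ there. Hence $x_b$ is good.

For $x_b$, (3.5) gives $X\ge x_0-T^{-2}$ on $[0,t_1]$. By (A.3), $\Phi(t_1)/F(t_1)\ge e^{-C/T}$. Also $w(L^3)\le T^{-2}$, so (3.6) and (3.7) give $\psi(L^3)\le\log4+o(1)$. Thus
$$\Phi(t_0)=\frac{\Phi(t_1)}{F(t_1)}\,e^{-\psi(L^3)}\ge\frac14-o(1).$$
This contradicts $\Phi\le Ch$. ∎

## 4. Inclusion of PK and PD of antiviral treatment

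We now show that the order $1/\log^2T$ is attained with actual doses. As in [3], a dose $u_k$ is given at time $k\tau$, where $\tau>0$ is fixed, and
$$D(t)=\sum_{0\le k\tau\le t}u_ke^{-\delta_D(t-k\tau)},\qquad \eta=\frac D{D+EC_{50}}.$$

**Definition 4.1 (Logarithmic taper).** The logarithmic taper with top dose $\bar u$ is
$$u_k=\bar u\,(1-\sigma(k\tau)),\qquad \sigma(t):=\min\Big\{1,\frac{\log(1+t)}{\log T}\Big\}.$$

No dose is given from time $T-1$ on, and the formula contains no patient parameter.

**Theorem 4.2 (One dose sequence for all patients).** *Let $(\beta,\delta,p,c,U_0,\delta_D,EC_{50})$ range over a compact subset of $(0,\infty)^7$ on which the top dose is suppressive at its steady-state trough:*
$$R_0<1+\frac{\bar u}{EC_{50}(e^{\delta_D\tau}-1)}.$$
*Let $e^{-L^2}\le V_0\le C$ and $0\le I_0\le CV_0$. For large $T$, the logarithmic taper gives, for every patient and all $t\ge0$,*
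$$V(t)\le C\Big(V_0e^{-\kappa t}+\frac1{\log^2T}\Big),\qquad U(\infty)\ge\min\{U^*,\,U_0-CV_0\}-\frac C{\log T}.$$

*Proof.* Let $\Pi(t)=e^{-\delta_D(t\bmod\tau)}/(1-e^{-\delta_D\tau})$ and
$$\bar b(t,\sigma)=\big(1+\bar u(1-\sigma)\Pi(t)/EC_{50}\big)^{-1}.$$
Summing the geometric series gives
$$|D(t)-\bar u(1-\sigma(t))\Pi(t)|\le Ce^{-\delta_Dt}+C\int_0^t\dot\sigma(\xi)e^{-\delta_D(t-\xi)}\,d\xi.$$
The right side has a bounded integral over $[0,\infty)$, so Lemma A.2 applies. Its exponent $\lambda(X,\sigma)$ satisfies $\partial_X\lambda\asymp1$, $\partial_\sigma\lambda\asymp1$ and $\lambda(1,1)=0$. The condition on $\bar u$ gives $\lambda(R_0,0)\le-\kappa$. Put $\Lambda(t)=\lambda(X(t),\sigma(t))$.

***Growth rate.*** On $[0,L^4]$ we have $\sigma=o(1)$. Hence $\Lambda\le-\kappa$ and $Y(t)\le CY(0)e^{-\kappa t}$ there. For $t\ge L^4$, (A.5) and the monotonicity of $X$ give
$$CL^2\ge\int_0^t\Lambda\ge t\Lambda(t)-C\int_0^t(\sigma(t)-\sigma(\xi))\,d\xi\ge t\Lambda(t)-\frac{Ct}L.$$
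Therefore $\Lambda(t)\le C/L$.

***Peak.*** Suppose $t>L^4$ and $Y(t)>L^{-2}$. Let $t'\in(L^4,t)$ be the last time before $t$ at which $Y=L^{-2}$. On $[t',t]$, (2.4) gives $\dot\Lambda\le CL^{-5}-\kappa L^{-2}$. Thus, for large $T$,
$$\int_{t'}^t\Lambda\le C\frac{t-t'}L-\kappa\frac{(t-t')^2}{L^2}\le C.$$
By (A.5), $Y(t)\le CL^{-2}$. This proves the bound on $V$.

***Final number of cells.*** If $\Lambda<-1/L$ at all times, then $Y(t)\le CY(0)e^{-\kappa L^4-(t-L^4)/L}$ for $t\ge L^4$. In that case $R_0-X(\infty)\le CY(0)$.

Otherwise let $t_*=\sup\{t:\Lambda(t)\ge-1/L\}\in(L^4,\infty]$. Then $\lambda(X(t_*),1)\ge-1/L$, so $X(t_*)\ge1-C/L$. If $t_*$ is finite, then $Y(t)\le CL^{-2}e^{-(t-t_*)/L}$ for $t\ge t_*$. Hence $X(t_*)-X(\infty)\le C/L$. ∎

**Remark 4.3.** In patients with common PK parameters, any bounded dose sequence that stops at $T$ is a regimen of duration $T+O(1)$, for suitable $\eta_{\max}$ and $\eta_0>0$. So if the population contains a one-parameter family, Theorem 3.2 shows that no such sequence improves on the order $1/\log^2T$.

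## 5. Control

We return to regimens in the sense of Definition 2.1. It is convenient to use the moving threshold $m(t):=1/b(t)$, together with
$$g:=-\dot m,\qquad z:=\log(X/m),\qquad H:=Y+m(e^z-1-z)\ge Y.$$
For constant $m$, the function $H$ is conserved. In general, (2.2) and (2.3) give
$$\dot H=gz. \tag{5.1}$$
On any interval where $m$ is monotone and Lipschitz, (A.5) and (A.6) give
$$\gamma\int_{t'}^tz-C\ \le\ \log\frac{Y(t)}{Y(t')}\ \le\ \gamma\int_{t'}^tz+C\int_{t'}^tz^2+C,\qquad \gamma:=\frac{c\delta}{c+\delta}. \tag{5.2}$$

### 5.1. The optimal untailored regimen

**Definition 5.1 (Power-law taper).** Let $\theta=L^{-1/2}$, $1+t_1=T/L^2$ and $\alpha=(\Delta+2\theta)/\log(1+t_1)$. Set
$$1-\eta(t)=\frac{(1+t)^\alpha}{R_+e^\theta}\qquad\text{for }0\le t\le t_1,$$
so that $m(t_1)=R_-e^{-\theta}$. Then let $m$ decrease linearly to $1$ on $[t_1,T]$, and set $\eta=0$ afterwards.

For large $T$ this is a regimen of duration $T$. It depends only on $R_-$, $R_+$ and $T$. Its function $g$ is nonincreasing, because $g(t_1^-)\asymp L/T$ and $g(t_1^+)\le C/T$.

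Fix a nonempty compact set $K\subset(0,\infty)^2$. Let $\mathcal P_T$ be the population of all patients with
$$R_0\in J,\qquad(\delta,c)\in K,\qquad I_0=0,\qquad e^{-L^2}\le\mathcal B(0)\le L^{-3}.$$

**Theorem 5.2 (Minimax peak).** *As $T\to\infty$,*
$$\inf_\eta\ \sup_{\mathcal P_T}\ \hat{\mathcal B}=(1+o(1))\,\frac{\log^2(R_+/R_-)}{2\log^2T},$$
*where the infimum is over all regimens of duration $T$. The power-law taper attains this asymptotic value, and gives $0\le1-U(\infty)/U^*\le C/\log T$ for every patient in $\mathcal P_T$.*

*Proof.* The population contains a one-parameter family with $j=1$ and $\nu=L^{-3}$, so the lower bound is Theorem 3.3. For the upper bound, apply the power-law taper to any patient in $\mathcal P_T$.

***Excess over the threshold.*** Let $P(t)=\int_0^tz$. By (5.2), $P(t)\le Q$ for all $t$, where $Q$ is a fixed multiple of $L^2$. Since $X$ is nonincreasing,
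$$z(\xi)\ge z(t)-\alpha\log\frac{1+t}{1+\xi}\qquad\text{for }\xi\le t\le t_1. \tag{5.3}$$
Integration over $\xi\in[0,t]$ gives
$$z(t)\le\alpha+Q/t\qquad\text{for }0<t\le t_1. \tag{5.4}$$

***Onset of the first wave.*** On $[0,L^5]$ we have $z\le-\theta/2$. So $Y$ decreases there, and $Y(t)\le CY(0)e^{-\kappa\theta t}$ by Lemma A.2. In particular,
$$Y(L^5)<T^{-2},\qquad X(L^5)\ge R_0-CL^{-5/2}.$$
Let $t_*$ be the first time after $L^5$ at which $Y=T^{-2}$. If there were no such time up to $t_1$, then $X(t_1)\ge R_--CL^{-5/2}$. This would give $z(t_1)\ge\theta/2$, contradicting (5.4). So $t_*\le t_1$.

As $\dot Y(t_*)\ge0$, (2.3) and (5.4) give $0\le z(t_*)\le\alpha+CL^{-3}$. For $z\ge0$ we have $m(e^z-1-z)\le Xz^2/2$. Therefore
$$H(t_*)\le R_0\alpha^2/2+CL^{-4}. \tag{5.5}$$

On $[0,t_*]$ we have $z\le C/L$, and (5.3) with $t=t_*$ bounds $z$ from below. Hence $\int_0^{t_*}z^2\le Ct_*/L^2$. The right inequality in (5.2) then gives $P(t_*)\ge-CL-Ct_*/L^2$. Since $g(t_*)\le C/(Lt_*)$ and $t_*\ge L^5$,
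$$g(t_*)\,(Q-P(t_*))\le CL^{-3}. \tag{5.6}$$

***All later waves.*** The function $H+g\,(Q-P)$ is nonincreasing. This follows from (5.1), because $\dot P=z$, $Q-P\ge0$ and $g$ is nonincreasing. By (5.5) and (5.6),
$$Y(t)\le H(t)\le R_0\alpha^2/2+CL^{-3}\qquad\text{for all }t\ge t_*.$$
Before $t_*$ we have $Y\le R_0L^{-3}$. Since $\alpha=(1+o(1))\Delta/L$, the bound on the peak follows.

Finally, $m=1$ after $T$, so $X(\infty)-1-\log X(\infty)\le CL^{-2}$. Also $X(\infty)\le1$, by (2.3) and $Y\to0$. Thus $0\le1-X(\infty)\le C/L$. ∎

**Remark 5.3.** The kinetic rates do not enter the leading term. To divide the minimax peak by four, the duration must asymptotically be squared.

### 5.2. Partial tailoring

An *$n$-bit protocol* is a deterministic rule that uses at most $n$ yes/no answers about the patient and always produces a regimen of duration $T$. The questions are arbitrary, and may be chosen adaptively and asked at any time. Such a protocol produces at most $2^n$ different regimens.

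**Theorem 5.4 (Information needed for tailoring).** *Consider a one-parameter family, and let $T$ be large.*

1. *Under any regimen of duration $T$, every patient has $\hat{\mathcal B}\ge\kappa/T$.*
2. *Under any $n$-bit protocol, at least half of the patients have $\hat{\mathcal B}\ge\kappa\,4^{-n}/\log^2T$.*
3. *If $n$ is fixed and $e^{-L^2}\le\mathcal B(0)\le L^{-3}$ for all patients, some $n$-bit protocol gives $\hat{\mathcal B}\le(1+o(1))\,4^{-n}\Delta^2/(2\log^2T)$ for all of them.*
4. *If $2^n\ge\sqrt T$ and $e^{-L^2}\le\mathcal B(0)\le1/T$ for all patients, some $n$-bit protocol gives $\hat{\mathcal B}\le C/T$ for all of them.*

*In particular, for the inocula in item 4, $(\frac12+o(1))\log_2T$ bits are necessary and sufficient for a worst-case peak of order $1/T$.*

*Proof.*

1. Either $\hat{\mathcal B}>h_0$, or Property 3.1 and (2.4) give $\kappa\le\int_0^TY\le CT\hat{\mathcal B}$.

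2. By Theorem 3.2, the $2^n$ regimens together keep the peak at most $h$ on a set of measure at most $C2^n\sqrt h\,L$. Choose $h$ so that this equals $|J|/2$.

3. Use the answers to locate $\log R_0$ in one of $2^n$ equal subintervals. Then apply the power-law taper for that subinterval.

4. The answers locate $R_0$ in an interval $[x,x+CT^{-1/2}]$ with $x\in J$. Consider the linear system (A.1) with $a=cx$ and the initial data of patient $x$. Let $t'$ be the first time at which its value of $Y$ equals $2R_+/T$. Since $x\ge R_->1$, we have $t'\le CL^2$. Give no drug until $t'$. By (A.4) and (2.4), the true patient satisfies $Y\le C/T$ on $[0,t']$ and $X=x+O(T^{-1/2})$ there. A second use of (A.4) gives $Y(t')\asymp1/T$.

   Now set $m(t')=x$, let $m$ decrease linearly to $1$ at time $T$, and keep $m=1$ afterwards. Then $H(t')\le C/T$, and $g\le C/T$ is constant on $[t',T]$. By (5.1) and (5.2), on that interval
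   $$TY(t)\le TH(t)\le C+C\max\{0,\log(TY(t))\}.$$
   Hence $TY\le C$, and then $TH\le C$. After $T$, the function $H$ is constant. ∎

## 6. Conclusions and future works

Under the assumptions stated above, the main results are the following.

1. Tailoring is not needed to approach both control objectives of [3]. One decreasing schedule makes all rebounds small and preserves almost $U^*$ cells in every patient with $R_0>1$ and a small inoculum.
2. The cost of not tailoring is time. The optimal peak changes from order $1/T$ to $\Delta^2/(2\log^2T)$, and no pulsed or intermittent schedule improves the leading term.
3. The obstruction is not confined to exceptional patients. Up to a constant factor, it affects half of any one-parameter family.
4. A fixed number of yes/no tests changes only the constant. Recovering the tailored rate takes about $\frac12\log_2T$ bits.

The results have limitations. They are asymptotic in $T$ and are not dosing recommendations. The exact constant concerns the burden $\mathcal B$ under a common drug efficacy; for the viral load itself and for impulsive doses, only the order is determined. Like the rebound analysis of [3], the results concern a deterministic model without adaptive immunity, cell regeneration or extinction. The optimal tapers drive $V$ to extremely small values between waves, where these effects would matter. Including them is a natural subject for future work.

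## Appendix 1: Linear estimates

Consider
$$\dot Z=aW-\delta Z,\qquad\dot W=\delta Z-cW, \tag{A.1}$$
with measurable $a\asymp1$, $W(0)>0$ and $0\le Z(0)\le CW(0)$. Let $Y=Z+W$ and $\rho=Z/W$. Then $\rho$ solves the first equation below. Given a terminal time $S$, define $r$ on $[0,S]$ by the second:
$$\dot\rho=a+(c-\delta)\rho-\delta\rho^2,\qquad\dot r=\delta r^2+(c-\delta)r-a,\quad r(S)=1. \tag{A.2}$$
Tildes denote the same objects for a second coefficient $\tilde a$.

**Lemma A.1 (Comparison).** *The following hold, with constants independent of $S$.*

*(i) $0\le\rho\le C$ and $r\asymp1$.*

*(ii) $|r-\tilde r|\le C\sup|a-\tilde a|$. Moreover, for $t'\le t$,*
$$|\rho-\tilde\rho|(t)\le Ce^{-\kappa(t-t')}|\rho-\tilde\rho|(t')+C\sup_{[t',t]}|a-\tilde a|.$$

*(iii) With $\Phi=Z+\tilde rW$ and $\tilde\Phi=\tilde Z+\tilde r\tilde W$,*
$$\dot\Phi=(a-\tilde a)W+\delta(\tilde r-1)\Phi,\qquad\frac d{dt}\log\frac\Phi{\tilde\Phi}=\frac{a-\tilde a}{\rho+\tilde r}. \tag{A.3}$$

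*(iv) If $Z(0)=\tilde Z(0)=0$, there is a function $G\asymp1$ such that*
$$\log\frac{Y(t)}{\tilde Y(t)}=\log\frac{W(0)}{\tilde W(0)}+\int_0^tG(t,\xi)\,(a-\tilde a)(\xi)\,d\xi. \tag{A.4}$$

*Proof.* The vector field for $\rho$ is uniformly positive near $0$ and negative for large $\rho$. The same holds for $r$ in reversed time. This gives (i), and also $\rho\ge\kappa$ for $t\ge1$.

For $t\ge1$, the function $\zeta=\log(\rho/\tilde\rho)$ satisfies
$$\dot\zeta=\frac{a-\tilde a}\rho+\tilde a\Big(\frac1\rho-\frac1{\tilde\rho}\Big)-\delta(\rho-\tilde\rho).$$
The last two terms have sign opposite to $\zeta$, so $\frac d{dt}|\zeta|\le C|a-\tilde a|-\kappa|\zeta|$. Gronwall's inequality covers the interval $[0,1]$. The same computation applies to $r$ in reversed time, which proves (ii).

Item (iii) follows by differentiation. Item (iv) is its integral with $S=t$, where $G=1/(\rho+\tilde r)$. ∎

Next, let $\bar b(t,\sigma)\asymp1$ be $\tau$-periodic and piecewise continuous in $t$, and smooth in a parameter $\sigma$ from a compact interval, with $\partial_\sigma\bar b\asymp1$. For frozen $(X,\sigma)$, let $\lambda(X,\sigma)$ be the dominant Floquet exponent of (A.1) with $a=cX\bar b(t,\sigma)$.

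**Lemma A.2 (Growth law).** *On compact ranges of positive $X$, $\partial_X\lambda\asymp1$ and $\partial_\sigma\lambda\asymp1$. If $\sigma(t)$ is monotone and Lipschitz, and $\int_0^\infty|b(t)-\bar b(t,\sigma(t))|\,dt\le C$, then the solutions of (2.2) satisfy*
$$\Big|\log\frac{Y(t)}{Y(t')}-\int_{t'}^t\lambda(X(\xi),\sigma(\xi))\,d\xi\Big|\le C\qquad\text{for all }t'\le t. \tag{A.5}$$

*Proof.* The period map of (A.1) is a positive matrix. By the Perron–Frobenius theorem, $\lambda$ has positive periodic left and right Floquet vectors $\varphi$ and $e$, which depend smoothly on $(X,\sigma)$. Normalize them by $\varphi\cdot e=1$. For either parameter,
$$\partial\lambda=\frac1\tau\int_0^\tau\varphi_1e_2\,\partial a\,dt,$$
which gives the bounds on the derivatives.

Along a solution of (2.2), let $\Gamma=\varphi(t,X(t),\sigma(t))\cdot(Z,W)$. Then $\Gamma\asymp Y$ and
$$|\dot\Gamma/\Gamma-\lambda|\le C\big(|\dot X|+|\dot\sigma|+|b-\bar b|\big).$$
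The right side has a bounded integral, because $X$ and $\sigma$ are monotone and bounded. ∎

In the case $\bar b(t,\sigma)=\sigma$, we have $\lambda=f(z)$ with $z=\log(\sigma X)$, where $f(z)$ is the larger root of $(f+\delta)(f+c)=c\delta e^z$. The function $f$ is increasing and convex, since $dz/df=(f+\delta)^{-1}+(f+c)^{-1}$ is positive and decreasing. Also $f(0)=0$ and $f'(0)=\gamma$. Hence, for bounded $z$,
$$\gamma z\le f(z)\le\gamma z+Cz^2. \tag{A.6}$$

## Appendix 2: Rate at which patients can start losing cells

**Lemma A.3.** *For a one-parameter family there are constants $C_1$ and $C$ such that (3.1) holds for every regimen, every $h\in(0,1]$ and every $t\ge0$.*

*Proof.* Let $\ell=h^{-1/2}\ge1$, and define
$$\omega(t,s)=\frac{(1+s)(t-s+\ell)}{1+t+\ell},\qquad A(t,x)=\int_0^t\omega(t,s)\,Y(s;x)\,ds.$$
For $0\le s\le t$, direct computation gives
$$0\le\partial_t\omega\le\frac{(1+s)\,\omega}{\ell(t+\ell)},\qquad(t-s)(1+s)\le2t\,\omega,\qquad\omega\ge\tfrac12\min\{1+s,\ell\}. \tag{A.7}$$
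In particular, $A$ is nondecreasing in $t$.

***Patients with small $A$ are ordered.*** We claim that there is a constant $A_0>0$ such that
$$A(t,x)\le A_0\quad\Longrightarrow\quad\partial_xY(s;x)\ge\kappa s\,Y(s;x)\ \text{ for all }s\le t. \tag{A.8}$$
The infinitesimal form of (A.4) is
$$\partial_x\log Y(s)=\frac jx+\int_0^sG\,a\,\partial_x\log X\,d\xi,\qquad G\asymp1.$$
The propagator of (A.1) is nonnegative, so variation of constants also gives
$$|\partial_xW(s)|\le CY(s)\Big(1+\int_0^s|\partial_x\log X|\,d\xi\Big).$$
Furthermore, $\partial_x\log X(s)=1/x-c\int_0^sb\,\partial_xW\,d\xi$. Let
$$M=\sup_{s\le t}\frac{|\partial_xW(s)|}{(1+s)Y(s)}<\infty.$$
By (A.7), for $s\le t$,
$$\int_0^s\Big|\partial_x\log X-\frac1x\Big|\,d\xi\le CM\int_0^s(s-\xi)(1+\xi)Y(\xi)\,d\xi\le CMsA_0.$$
Hence $M\le C+CMA_0$, which gives $M\le C$ if $A_0$ is small. It follows that $\partial_x\log Y(s)\ge\kappa s-CsA_0$. Reducing $A_0$ if necessary proves (A.8).

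***Rate of exit.*** For $t>0$, let $J_t=\{x\in J:A(t,x)<A_0\}$. By (A.8), $\partial_xA>0$ wherever $A\le A_0$. So $J_t$ is either empty or an interval starting at $R_-$, and both $A(t,\cdot)$ and $Y(t;\cdot)$ increase on it.

On $J_t$ we have $(1+s)Y(s)\le Y(s)+C\partial_xY(s)$ for $s\le t$. Together with (A.7), this gives
$$\partial_tA\le\frac{\ell\,\big(Y(t)+C\partial_xY(t)\big)}{t+\ell}+\frac{A+C\partial_xA}{\ell(t+\ell)}.$$
Integrate over $x\in J_t\cap E_h$. On this set $Y\le R_+h$ and $A<A_0$. By monotonicity, the integrals of $\partial_xY$ and $\partial_xA$ are at most $R_+h$ and $A_0$, respectively. Therefore
$$\int_{J_t\cap E_h}\partial_tA\,dx\le\frac{C(\ell h+\ell^{-1})}{t+\ell}\le\frac{C\sqrt h}{t+\ell}.$$
Integration in time gives
$$A_0\,|E_h\setminus J_t|\le\int_{E_h}\min\{A(t,x),A_0\}\,dx\le C\sqrt h\,\log(1+t\sqrt h).$$

***Remaining patients.*** Let $x\in E_h\cap J_t$. Use $Y\le R_+h$ for $s\le\ell$, and $\omega\ge\ell/2$ for $s\ge\ell$. Then
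$$x-X(t;x)\le C\int_0^tY\,ds\le C(\ell h+A_0/\ell)\le C_1\sqrt h.$$
So the set in (3.1) is contained in $E_h\setminus J_t$. ∎

## References

[1] P. Baccam, C. Beauchemin, C. A. Macken, F. G. Hayden, A. S. Perelson, Kinetics of influenza A virus infection in humans, Journal of Virology 80 (2006) 7590–7599.

[2] P. Abuin, A. Anderson, A. Ferramosca, E. A. Hernandez-Vargas, A. H. González, Characterization of SARS-CoV-2 dynamics in the host, Annual Reviews in Control 50 (2020).

[3] M. Perez, P. Abuin, M. Actis, A. Ferramosca, E. A. Hernandez-Vargas, A. H. González, Optimal control strategies to tailor antivirals for acute infectious diseases in the host, arXiv:2106.09528 (2021).

[4] M. Perez et al., A theory for viral rebound after antiviral treatment: a study case for SARS-CoV-2, Mathematical Biosciences (2025).

[5] M. Perez et al., Multi-objective control to schedule therapies for acute viral infections, Journal of Mathematical Biology (2025).

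[6] J. Sereno, A. Anderson, A. Ferramosca, E. A. Hernandez-Vargas, A. H. González, Minimizing the epidemic final size while containing the infected peak prevalence in SIR systems, Automatica 144 (2022).

[7] D. H. Morris, F. W. Rossine, J. B. Plotkin, S. A. Levin, Optimal, near-optimal, and robust epidemic control, Communications Physics 4 (2021); arXiv:2004.02209.

[8] E. Molina, A. Rapaport, An optimal feedback control that minimizes the epidemic peak in the SIR model under a budget constraint, arXiv:2203.05800 (2022).

[9] J. Köhler, L. Schwenkel, A. Koch, J. Berberich, P. Pauli, F. Allgöwer, Robust and optimal predictive control of the COVID-19 outbreak, arXiv:2005.03580 (2020).

[10] B. She, L. Xin, S. Sundaram, P. E. Paré, Control of SIR epidemics: sacrificing optimality for feasibility, arXiv:2408.03447 (2024).

[11] R. Nanayakkara, P. Tabuada, Predicting viral evolution from a single early measurement using the target cell limited model, arXiv:2609.17862 (2026).

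[12] H. Jardón-Kojakhmetov, C. Kuehn, A. Pugliese, M. Sensi, A geometric analysis of the SIR, SIRS and SIRWS epidemiological models, arXiv:2002.00354 (2020).

[13] W. O. Kermack, A. G. McKendrick, A contribution to the mathematical theory of epidemics, Proceedings of the Royal Society of London A 115 (1927) 700–721.

[14] D. H. Sattinger, Monotone methods in nonlinear elliptic and parabolic boundary value problems, Indiana University Mathematics Journal 21 (1972) 979–1000.
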